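# THE EXACT PRICE OF IGNORING THE CLOCK IN RUNTIME-AWARE RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much an agent that pays for its computation loses by not tracking how much it has already used. In runtime-aware MDPs (RAMDPs) with an exponential penalty on walltime, it is known to lose nothing. We answer the question for every nonincreasing penalty $d$, allowing each action to require a minimum runtime. The worst-case factor lost by deterministic walltime-independent policies is exactly $D(d)$, the multiplicative distance from $d$ to the nearest exponential. Randomizing at each state does not improve this factor when $d$ is log-convex or log-concave. Drawing a discount factor once, before the episode, can improve it exponentially. For log-convex $d$ this loses at most $1+\ln D(d)$, and is optimal among such lotteries up to a factor of 15. For log-concave $d$ no lottery improves on $D(d)$. In all three cases, the loss is bounded if and only if $d(t)=\Theta(\beta^t)$ for some $\beta$.

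## 1 INTRODUCTION

This paper concerns what a reinforcement learning (RL) agent needs to know about its past computation. Anonymous (2026) introduced RAMDPs, in which rewards are multiplied by $\gamma^W$, where the walltime $W$ counts the extra compute steps used so far. Their main theorem (Thm. 5) says that every walltime-dependent policy is dominated by a walltime-independent one. This removes an unbounded input from the policy.

That theorem treats one penalty, and lets a policy output any action at any runtime. Consider instead an agent whose better actions take longer to compute, and whose first $B$ extra compute steps are free. It may want to deliberate while the allowance lasts and act quickly afterwards. Hard budgets, start-up charges and uncertain deadlines create similar incentives. We therefore seek the best constant $K$ for which the theorem remains true in the form $V^\pi\le K\,V^{\pi'}$.

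**Related works.** The special role of exponentials is classical, both for time consistency (Strotz, 1955) and for utilities of accumulated cost (Howard & Matheson, 1972; Koenig & Simmons, 1994). Other utilities and discounts are usually handled by enlarging the state (Bäuerle & Rieder, 2014; Moghimi et al., 2026). With several discount factors, nearly optimal stationary policies need not exist (Feinberg & Shwartz, 1994), and finding the best stationary policy is NP-hard (Bahmani et al., 2026). These results do not identify the worst-case loss for a given penalty.

The closest quantitative results measure other things. Lattimore & Hutter (2011) bound the additive regret of a replanning agent whose discounting is nearly time-consistent. For finite horizons, Li et al. (2021) compare stationary and optimal policies up to a factor $\exp(O(|\mathcal S|\log|\mathcal S|))$, and Zhang et al. (2022) sharpen this for visit counts. Our bounds do not depend on the number of states.

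We borrow several ideas. Expanding a discount or utility in exponentials appears in Fedus et al. (2019) and Li & Deshpande (2011). Choosing one scale at random is standard in online algorithms (Awerbuch et al., 1994), and one of our lower bounds is a ski-rental argument (Karlin et al., 1988). Our main construction adapts the recursive trees with which Kiefer et al. (2019) separated one-bit from Markov strategies for Büchi objectives.

**Contributions.** We extend RAMDPs to general penalties and minimum runtimes (§2), and show by example how the clock can help (§3). We then determine the optimal constant for deterministic policies under every penalty (§4, Theorem 6). The theorem of Anonymous (2026) is a special case in which this constant is one. We also show how much a randomly drawn discount factor can gain (Theorem 7), and characterize when any constant is possible (Theorem 8). Finally, we evaluate the constants for common penalties (§5).

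## 2 PROBLEM SETTING (PENALTIES, POLICIES, AND PRICES)

We write $\mathbb N=\{0,1,\dots\}$ and $[n]=\{1,\dots,n\}$, and use $0^0=1$ and $\inf\emptyset=\infty$. Inequalities between functions are pointwise. The proofs are in §A and §B.

**RAMDP with a general penalty.** Fix $\gamma\in(0,1)$. The environment has a countable state set $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, a transition function $P$, and rewards $r(s,a)\in[0,1]$. Computing action $a$ in state $s$ takes at least $\tau(s,a)\in\{1,2,\dots\}$ steps. A *penalty* is a nonincreasing function $d:\mathbb N\to[0,1]$ with $d(0)=1$.

At step $h$, a policy outputs an action $A_h$ and an integer runtime $C_h\ge\tau(S_h,A_h)$. It may randomize and use the whole history. Then $S_{h+1}\sim P(\cdot\mid S_h,A_h)$ and $W_{h+1}=W_h+C_h-1$. The value of the policy is
$$V_d^\pi(s,w):=\mathbb E^\pi\Big[\sum_{h\ge0}\gamma^h\,d(W_{h+1})\,r(S_h,A_h)\ \Big|\ S_0=s,\ W_0=w\Big].$$
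We use the same notation with any bounded nonnegative function in place of $d$. The setting of Anonymous (2026, Thm. 5) is $d(t)=\gamma^t$ and $\tau\equiv1$. Our $\tau$ corresponds to the runtime function in their Definition 22.

A penalty is *log-convex* if it is positive and $d(t)^2\le d(t-1)d(t+1)$ for all $t\ge1$. It is *log-concave* if $d(t)^2\ge d(t-1)d(t+1)$ for all $t\ge1$. In relative terms, successive compute steps become cheaper in the first case and more expensive in the second.

**Example 1. Four penalties.** Let $\beta,\theta\in(0,1)$, and let $B,H\ge1$ be integers.

- *Start-up charge:* $d(t)=\theta\beta^t$ for $t\ge1$.
- *Capped hyperbolic:* $d(t)=1/(1+\min\{t,H\})$.
- *Free allowance:* $d(t)=\beta^{\max\{t-B,0\}}$.
- *Hard budget:* $d(t)=\mathbb I(t\le B)$.

The first two are log-convex and the last two are log-concave.

**Walltime-independent policies** choose $(A_h,C_h)$ from $S_h$ alone. We distinguish three classes: deterministic ones ($\mathrm{det}$), randomized ones ($\mathrm{rand}$), and lotteries ($\mathrm{lot}$). A *lottery* draws one of countably many walltime-independent policies before the episode, and follows it throughout. Its value is the expectation over that draw.

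**Definition 2 (Price of ignoring the clock).** A number $K$ is *valid* for a class $X$ if, for every RAMDP with penalty $d$ and every policy $\pi$, some $\pi'\in X$ satisfies
$$V_d^\pi(s,w)\le K\,V_d^{\pi'}(s,w)\qquad\text{for all }(s,w).$$
The *price* $\Gamma_X(d)$ is the infimum of the valid numbers.

Clearly $1\le\Gamma_{\rm lot}(d)\le\Gamma_{\rm rand}(d)\le\Gamma_{\rm det}(d)$.

## 3 WHEN IS THE CLOCK HELPFUL?

The clock matters when a state can be reached at different walltimes, and these call for different actions.

**Example 3. One spare compute step.** Take the hard budget with $B=1$. With probability $1-\theta$, the environment forces the agent to use its spare step. In either case the agent then reaches the same final state. There, an action of runtime one pays $\theta$, and an action of runtime two pays $1$. Up to a common power of $\gamma$, a walltime-independent policy earns at most $\theta$. A policy that reads the clock earns $\theta+(1-\theta)\theta$.

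Only two walltimes carry value under this penalty, so one might expect its price to be two. We will show that the price is infinite, even for lotteries. For other penalties, lotteries are very effective.

**Example 4. A lottery for the start-up charge.** Put $e_1(t)=\theta\beta^t$ and $e_2(t)=0^t$. Both lie below $d$, and $d=e_1+(1-\theta)e_2$. Each $e_j$ has an optimal walltime-independent policy $\sigma_j$ (Lemma 5 below). Hence every policy satisfies
$$V_d^\pi\le V_d^{\sigma_1}+(1-\theta)V_d^{\sigma_2}.$$
A lottery between these two policies loses at most a factor $2-\theta$. We will show that the price for a single policy, even a randomized one, is exactly $1/\theta$.

## 4 WALLTIME-INDEPENDENT POLICIES UNDER GENERAL PENALTIES

An *exponential* is a function $e(t)=b\beta^t$ with $b>0$ and *base* $\beta\in[0,1]$. Our starting point is the following standard fact about semi-Markov decision processes (Puterman, 1994, Ch. 11).

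**Lemma 5 (Exponential penalties).** For every RAMDP and every $\beta\in[0,1]$, there is a deterministic walltime-independent policy $\sigma_\beta$ such that $V_e^\pi\le V_e^{\sigma_\beta}$ for all policies $\pi$ and all exponentials $e$ with base $\beta$.

**A single policy.** Define the *distortion* and the asymptotic base of $d$ by
$$D(d):=\inf\{K: e\le d\le Ke\text{ for some exponential }e\},\qquad \beta_*:=\limsup_{t\to\infty}d(t)^{1/t}.$$
Any exponential in the first definition must have base $\beta_*$. So, if $\beta_*>0$,
$$D(d)=\frac{\sup_t g(t)}{\inf_t g(t)}\in[1,\infty],\qquad\text{where } g(t):=d(t)\beta_*^{-t}. \tag{1}$$
If $\beta_*=0$, then $D(d)=1$ when $d(1)=0$, and $D(d)=\infty$ otherwise.

**Theorem 6 (Exact price of walltime independence).** For every penalty $d$:

1. $\Gamma_{\rm det}(d)=D(d)$. When this is finite, $V_d^\pi\le D(d)\,V_d^{\sigma_{\beta_*}}$ for every policy $\pi$.
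2. $\sqrt{D(d)}\le\Gamma_{\rm rand}(d)\le D(d)$. If $d$ is log-convex or log-concave, then $\Gamma_{\rm rand}(d)=D(d)$.

For $d(t)=\gamma^t$ we have $D(d)=1$, which recovers the theorem of Anonymous (2026). The upper bound follows quickly from Lemma 5, and the work lies in the lower bound. It shows that, in the worst case, no deterministic walltime-independent policy improves on training with the discount $\beta_*$.

**A random discount factor.** Example 4 suggests using several exponentials. A *cover* of $d$ is a countable family of exponentials $e_j$ and weights $\lambda_j\ge0$ such that
$$e_j\le d\ \text{ for all }j,\qquad d\le\sum_j\lambda_je_j.$$
Let $\kappa(d)$ be the infimum of $\sum_j\lambda_j$ over all covers. For log-convex $d$, let $N(d)$ be the supremum of the lengths $n$ of sequences $x_1<\dots<x_n$ in $\mathbb N$ such that
$$4\,d(x_i+x_{i+1})^2\le d(2x_i)\,d(2x_{i+1})\qquad\text{for all }i<n. \tag{2}$$
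Informally, $N(d)$ counts the time scales on which $d$ resembles different exponentials.

**Theorem 7 (Lotteries).** For every penalty $d$:

1. $\Gamma_{\rm lot}(d)\le\kappa(d)\le D(d)$. A cover with bases $\beta_j$ and total weight $\Lambda<\infty$ gives the factor $\Lambda$, by playing $\sigma_{\beta_j}$ with probability $\lambda_j/\Lambda$.
2. If $d$ is log-concave, then $\Gamma_{\rm lot}(d)=\kappa(d)=D(d)$.
3. If $d$ is log-convex, then
$$\tfrac13N(d)\le\Gamma_{\rm lot}(d)\le\kappa(d)\le\min\{5N(d),\ 1+\ln D(d)\}.$$

The distribution of the discount factor depends only on $d$. By averaging, for any given initial distribution, one of the deterministic policies $\sigma_{\beta_j}$ achieves the factor $\Lambda$. Conversely, our lower bounds for lotteries hold at a single initial state, so knowing the initial distribution does not avoid them.

**When any guarantee is possible.** Lotteries can reduce a finite price, but they cannot make an infinite price finite.

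**Theorem 8 (Characterization).** Let $d$ be any penalty and let $X\in\{\mathrm{det},\mathrm{rand},\mathrm{lot}\}$. Then $\Gamma_X(d)<\infty$ if and only if $D(d)<\infty$. Moreover, $\Gamma_X(d)=1$ if and only if $d$ is an exponential.

**The main construction.** A *module* is a finite acyclic MDP with an entrance and two terminal states, *exit* and *fail*. Some of its actions are *marked*. A *memoryless* policy may randomize, but sees only the current state. A *one-bit* policy also sees whether a marked action has been taken.

**Lemma 9 (Spending exactly once).** For every $\varepsilon\in(0,1)$, there is a module in which:

1. some one-bit policy exits after exactly one marked action with probability at least $1-\varepsilon$;
2. every memoryless policy exits after one or more marked actions with probability at most $\varepsilon$.

When the marked actions are the slow ones, the clock supplies the bit. An agent with a clock can then use a compute allowance and finish, while an agent without one almost never does both.

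## 5 RESULTS FOR COMMON PENALTIES

Theorems 6–8 give the following prices. The middle column applies to both deterministic and randomized policies.

| Penalty | Single policy | Lottery |
|---|---|---|
| Exponential, any base | $1$ | $1$ |
| Start-up charge | $1/\theta$ | in $(1,\,2-\theta]$ |
| Capped hyperbolic | $H+1$ | in $[\frac19\ln(H+1),\ 1+\ln(H+1)]$ |
| Free allowance | $\beta^{-B}$ | $\beta^{-B}$ |
| Hard budget | $\infty$ | $\infty$ |
| Hyperbolic, $1/(1+t)$ | $\infty$ | $\infty$ |

Beyond (1) and Example 4, only the lower bound in the third row needs a calculation. Take $x_i=(15^{i-1}-1)/2$ for all $i$ with $15^{i-1}\le H+1$. Condition (2) reduces to $4/64\le1/15$. Thus $N(d)\ge\log_{15}(H+1)$, and $3\ln15<9$.

## 6 CONCLUSIONS

The sufficiency of walltime-independent policies is one case of an exact formula: their deterministic price is the distortion of the penalty. When computation becomes cheaper with use, a random discount factor reduces the price to at most one plus its logarithm. When computation becomes more expensive with use, no lottery helps in the worst case.

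**Limitations and future work.** The lottery price for log-convex penalties is determined only up to a factor of 15. For penalties that are neither log-convex nor log-concave, we do not determine $\Gamma_{\rm rand}$ or $\Gamma_{\rm lot}$ exactly. The guarantees are multiplicative and require nonnegative rewards. The lower-bound instances can be large and have small values. Finally, we constrain the runtime of each action separately. A class of programs of bounded size need not contain $\sigma_\beta$.

## REFERENCES

Anonymous. Perform better and spend less: Variable-compute policies in runtime-aware RL. Under review for ICLR 2027, 2026.

B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén. Competitive non-preemptive call control. *SODA*, 1994.

S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social welfare under heterogeneous time preferences. arXiv:2605.12251, 2026.

N. Bäuerle and U. Rieder. More risk-sensitive Markov decision processes. *Mathematics of Operations Research*, 2014.

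W. Fedus, C. Gelada, Y. Bengio, M. G. Bellemare, and H. Larochelle. Hyperbolic discounting and learning over multiple horizons. arXiv:1902.06865, 2019.

E. A. Feinberg and A. Shwartz. Markov decision models with weighted discounted criteria. *Mathematics of Operations Research*, 1994.

R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.

A. R. Karlin, M. S. Manasse, L. Rudolph, and D. D. Sleator. Competitive snoopy caching. *Algorithmica*, 1988.

S. Kiefer, R. Mayr, M. Shirmohammadi, and P. Totzke. Büchi objectives in countable MDPs. *ICALP*, 2019. arXiv:1904.11573.

S. Koenig and R. G. Simmons. Risk-sensitive planning with probabilistic decision graphs. *KR*, 1994.

T. Lattimore and M. Hutter. Time consistent discounting. arXiv:1107.5528, 2011.

J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

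Y. Li, R. Wang, and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.

M. Moghimi, A. Coache, and H. Ku. Decoupling time and risk: Risk-sensitive reinforcement learning with general discounting. arXiv:2602.04131, 2026.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.

Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022. arXiv:2203.12922.

## A WEIGHTED NETWORKS AND LOWER BOUNDS

It is convenient to build the lower bounds with weights in place of probabilities. A *network* has finitely many states, one of which is the goal. Every other state has a finite nonempty action set. Each action has a *delay* $\ell(s,a)\in\mathbb N$ and weights $\omega(s,a,s')\ge0$. We require a rank function with values in $\mathbb N$, such that $\operatorname{rk}(\text{goal})=0$ and $\operatorname{rk}(s)>\operatorname{rk}(s')$ whenever $\omega(s,a,s')>0$.

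For $\beta>0$, put $g_\beta(t):=d(t)\beta^{-t}$. With *payoff* $g_\beta$, the value of a policy is defined by $U^\pi(\text{goal},w)=g_\beta(w)$ and
$$U^\pi(s,w)=\sum_a\pi(a\mid s,w)\sum_{s'}\omega(s,a,s')\,U^\pi\big(s',w+\ell(s,a)\big).$$
Backward induction gives a walltime-dependent policy that is optimal at every $(s,w)$. Call its value $U^*$.

**Lemma 10 (Transfer).** Let $K$ be valid for the class $X$, and let $\beta>0$. In every network with payoff $g_\beta$, some $\pi'\in X$ satisfies $U^*\le K\,U^{\pi'}$.

*Proof.* Add an absorbing state with zero reward. Set $\tau=\ell+1$ and
$$P(s'\mid s,a)=\gamma^{-1}\beta^{-\ell(s,a)}\,\xi^{\operatorname{rk}(s)-\operatorname{rk}(s')}\,\omega(s,a,s').$$
For small $\xi>0$ these numbers sum to at most one. Send the remaining probability to the absorbing state. The goal has one action, with $\tau=1$ and reward one, which also leads there. All other rewards are zero.

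For a policy that always uses the runtime $\tau$, induction on the rank gives
$$V_d^\pi(s,w)=\xi^{\operatorname{rk}(s)}\beta^w\,U^\pi(s,w).$$
Apply Definition 2 to the optimal network policy, and lower all runtimes of the resulting $\pi'$ to $\tau$. Since $\pi'$ ignores the walltime, the law of its states and actions is unchanged. Since $d$ is nonincreasing, its value does not decrease. Dividing by $\xi^{\operatorname{rk}(s)}\beta^w$ proves the claim. ∎

The next two lemmas show that both an increase and a decrease of $g=g_{\beta_*}$ force a loss.

**Lemma 11 (Increases).** Let $K$ be valid for lotteries, and suppose $d(1)>0$. Then $\beta_*>0$, and $g(t)\le K\,g(z)$ for all $z\le t$.

*Proof.* Fix $\beta>\beta_*$ and $z\in\mathbb N$. Then $M:=\sup_{t\ge z}g_\beta(t)$ is finite. We claim that $M\le Kg_\beta(z)$.

This is clear if $M=g_\beta(z)$. Otherwise, fix $\varepsilon\in(0,1)$ and choose $c\ge1$ with $g_\beta(z+c)\ge(1-\varepsilon)M$. Turn the module of Lemma 9 into a network, using its probabilities as weights. The exit is the goal, and transitions to the fail state are deleted. Marked actions have delay $c$, and the others have delay zero. Add a root with a single action, of delay $z$, leading to the entrance with weight one.

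Start at the root with walltime zero. Inside the module, a marked action has been taken exactly when the walltime exceeds $z$. Hence the one-bit policy can be implemented, and $U^*(\text{root},0)\ge(1-\varepsilon)^2M$. Every walltime-independent policy has value at most $g_\beta(z)+\varepsilon M$, and so does every lottery. Lemma 10 gives
$$(1-\varepsilon)^2M\le K\big(g_\beta(z)+\varepsilon M\big).$$
Letting $\varepsilon\to0$ proves the claim.

Taking $z=0$ gives $d(1)/\beta\le K$ for all $\beta>\beta_*$, so $\beta_*>0$. For fixed $z\le t$, now let $\beta\downarrow\beta_*$ in $g_\beta(t)\le Kg_\beta(z)$. ∎

**Lemma 12 (Decreases).** Suppose $\beta_*>0$, and put $L:=\limsup_t g(t)$.

1. If $K$ is valid for deterministic policies, then $g(z)\le Kg(t)$ for all $z<t$.
2. If $K$ is valid for randomized policies and $L<\infty$, then $g(z)\le KL$ for all $z$.

*Proof.* Fix $z\in\mathbb N$, an integer $c\ge1$, and $\eta>0$. Consider the network with states $n,\dots,1,0$, goal $0$, and payoff $g$. At state $j\ge1$, two actions lead to $j-1$. *Skip* has delay zero and weight one. *Take* has delay $c$ and weight $1+\eta$. Always skipping and always taking give, respectively,
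$$U^*(j,z)\ge g(z),\qquad U^*(n,z)\ge R_n:=(1+\eta)^ng(z+nc).$$

The sequence $R_n$ is unbounded. Indeed, monotonicity of $d$ gives $g(z+nc)\ge\beta_*^c\,g(t)$ whenever $z+nc\le t<z+(n+1)c$. Since $\limsup_t g(t)^{1/t}=1$, it follows that $\limsup_n g(z+nc)^{1/n}\ge1$.

For (1), take $c=t-z$, and choose $n$ with $R_n>Kg(z)$. The deterministic policy from Lemma 10 cannot skip everywhere. Let $j$ be the smallest state at which it takes. Its value at $(j,z)$ is $(1+\eta)g(t)$. So $g(z)\le K(1+\eta)g(t)$, and we let $\eta\to0$.

For (2), fix $L'>L$ and $B>0$. Choose $c$ so that $g(t)\le L'$ for all $t\ge z+c$. Then choose $n$ with $R_n>K(g(z)+L'e^{\eta B})$. Suppose the policy from Lemma 10 takes at state $i$ with probability $p_i$, and put $\mu_j=\sum_{i\le j}p_i$. Starting at $j$, its number of takes $Y$ is a sum of independent Bernoulli variables, with $\mathbb EY=\mu_j$. Therefore
$$U^{\pi'}(j,z)=\mathbb E\big[(1+\eta)^Yg(z+Yc)\big]\le e^{-\mu_j}g(z)+L'e^{\eta\mu_j}.$$
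Our choice of $n$ forces $\mu_n\ge B$. Some $j$ thus has $B\le\mu_j\le B+1$, and at that state
$$g(z)\le K\big(e^{-B}g(z)+L'e^{\eta(B+1)}\big).$$
Let $\eta\to0$, then $B\to\infty$, then $L'\downarrow L$. ∎

The last construction generalizes Example 3.

**Lemma 13 (One ambiguous state).** Let $x_1,\dots,x_n\in\mathbb N$ be distinct, let $y_1,\dots,y_n\in\mathbb N$, and let $p_i,q_j,\beta>0$. Put $M_{ij}=p_iq_j\,g_\beta(x_i+y_j)$. If $K$ is valid for lotteries, then
$$\sum_iM_{ii}\le K\max_j\sum_iM_{ij}.$$

*Proof.* The root has one action, of delay zero, leading to state $i$ with weight $p_i$. State $i$ has one action, of delay $x_i$, leading to a common hub with weight one. At the hub, action $j$ has delay $y_j$ and leads to the goal with weight $q_j$.

Start at the root with walltime zero. Playing $i$ at the hub when the walltime is $x_i$ earns $\sum_iM_{ii}$. Every lottery earns a convex combination of the column sums. Apply Lemma 10. ∎

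## B DETAILED PROOFS

### B.1 Proof of Lemma 5

On bounded functions on $\mathcal S$, the operator
$$(\mathcal Tv)(s)=\max_{a\in\mathcal A(s)}\beta^{\tau(s,a)-1}\Big(r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)v(s')\Big)$$
is a $\gamma$-contraction that preserves nonnegativity. Let $v\ge0$ be its fixed point. Let $\sigma_\beta$ play a maximizing action with runtime $\tau(s,a)$. Under any policy,
$$\beta^{W_h}v(S_h)\ge\mathbb E\big[\beta^{W_{h+1}}\big(r(S_h,A_h)+\gamma v(S_{h+1})\big)\ \big|\ \text{history up to }(S_h,W_h)\big],$$
with equality under $\sigma_\beta$. Multiply by $b\gamma^h$, take expectations, and sum over $h$. For $e(t)=b\beta^t$, this gives $V_e^\pi(s,w)\le b\beta^wv(s)=V_e^{\sigma_\beta}(s,w)$. ∎

### B.2 Proof of Theorem 6

**Upper bound.** Suppose $D:=D(d)$ is finite. By (1) and the sentence after it, some exponential $e$ with base $\beta_*$ satisfies $e\le d\le De$. Rewards are nonnegative, so Lemma 5 gives
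$$V_d^\pi\le D\,V_e^\pi\le D\,V_e^{\sigma_{\beta_*}}\le D\,V_d^{\sigma_{\beta_*}}.$$

**The case $\beta_*=0$.** If $d(1)=0$, then $D=1$ and all three prices equal one. If $d(1)>0$, then $D=\infty$, and all three prices are infinite by Lemma 11. From now on assume $\beta_*>0$, so that $d$ is positive.

**Deterministic policies.** If $K$ is valid, Lemmas 11 and 12(1) together give $g(x)\le Kg(y)$ for all $x,y$. Hence $K\ge D$ by (1).

**Randomized policies.** Let $K$ be valid. Lemma 11 gives $L\le K\inf g<\infty$. Lemma 12(2) then gives $\sup g\le KL$. Hence $D\le K^2$.

If $d$ is log-convex, the ratios $d(t+1)/d(t)$ are nondecreasing with limit $\beta_*$. So $g$ is nonincreasing, $L=\inf g$, and $\sup g\le KL$ gives $D\le K$.

If $d$ is log-concave, these ratios are nonincreasing with limit $\beta_*$. So $g$ is nondecreasing, and Lemma 11 alone gives $D\le K$. This last argument only needs $K$ to be valid for lotteries. ∎

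### B.3 Proof of Theorem 7

**Part 1.** For any cover, nonnegativity of the rewards and Lemma 5 give
$$V_d^\pi\le\sum_j\lambda_jV_{e_j}^\pi\le\sum_j\lambda_jV_{e_j}^{\sigma_{\beta_j}}\le\sum_j\lambda_jV_d^{\sigma_{\beta_j}}.$$
The right side is $\Lambda$ times the value of the stated lottery. An exponential with $e\le d\le Ke$ is a cover of weight $K$, so $\kappa(d)\le D(d)$.

**Part 2.** For log-concave $d$, §B.2 showed that $\Gamma_{\rm lot}(d)\ge D(d)$. Combine this with part 1.

**Part 3, lower bound.** Let $F=\ln d$, extended to $[0,\infty)$ by linear interpolation. It is convex and nonincreasing. Define
$$J(x,y):=\tfrac12F(2x)+\tfrac12F(2y)-F(x+y).$$
Condition (2) says that $J(x_i,x_{i+1})\ge\ln2$. For $x\le y\le z$,
$$J(x,z)-J(x,y)-J(y,z)=F(x+y)+F(y+z)-F(x+z)-F(2y)\ge0.$$
The inequality holds by convexity, since $x+z$ and $2y$ lie between $x+y$ and $y+z$, and the two pairs have the same sum.

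Any sequence satisfying (2) therefore has $J(x_i,x_j)\ge|i-j|\ln2$. Apply Lemma 13 with $\beta=1$, $y_i=x_i$, and $p_i=q_i=d(2x_i)^{-1/2}$. Then $M_{ij}=\exp(-J(x_i,x_j))\le2^{-|i-j|}$ and $M_{ii}=1$. Every column sum is at most $3$, so $\Gamma_{\rm lot}(d)\ge n/3$.

**Part 3, the bound $5N(d)$.** Assume $N(d)<\infty$. By convexity of $F$, each *tangent*
$$e_t(u):=d(t)\big(d(t+1)/d(t)\big)^{u-t}$$
is an exponential with $e_t\le d$ and $e_t(t)=d(t)$.

We claim that, for integers $x\le y$ with $J(x,y)<\ln2$, some exponential $e\le d$ satisfies $d\le4e$ on $[2x,2y]$. If $x=y$, use a tangent. Otherwise, let $\varphi$ be the affine function that agrees with $F$ at $2x$ and $2y$. The concave function $\varphi-F$ is nonnegative on $[2x,2y]$ and nonpositive outside it. A nonnegative concave function on an interval is at most twice its midpoint value. Thus $\varphi-F\le2J(x,y)<\ln4$ everywhere, and $e=\frac14\exp\varphi$ proves the claim.

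If $J(x,y)<\ln2$ for all integers $y>x$, the claim extends to $[2x,\infty)$. Indeed, the slopes of these affine functions are nondecreasing in $y$ and at most zero. They converge, and both inequalities pass to the limit.

Now set $x_1=0$. Let $x_{i+1}$ be the least integer above $x_i$ with $J(x_i,x_{i+1})\ge\ln2$, if one exists. This produces $n\le N(d)$ points. Each of the $n$ sets
$$[2x_i,\,2x_{i+1}-2]\quad(i<n),\qquad[2x_n,\infty)$$
is covered by one exponential of weight four. Each remaining integer $2x_{i+1}-1$ is covered by its tangent, with weight one. The total weight is less than $5n$.

**Part 3, the bound $1+\ln D(d)$.** Assume $D:=D(d)<\infty$. As in §B.2, $g$ is nonincreasing, with $g(0)=1$ and limit $1/D$. Put
$$\lambda_t:=1-g(t+1)/g(t),\qquad e_\infty(u):=\beta_*^u/D\le d(u).$$
For $u\le t$, we have $e_t(u)=\beta_*^u\,g(t)(1-\lambda_t)^{u-t}\ge\beta_*^ug(t)$. Telescoping gives
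$$d(u)=\beta_*^u\Big(\frac1D+\sum_{t\ge u}\lambda_tg(t)\Big)\le e_\infty(u)+\sum_{t\ge0}\lambda_te_t(u).$$
This is a cover, and its weight is
$$1+\sum_t\lambda_t\le1+\sum_t\ln\frac{g(t)}{g(t+1)}=1+\ln D.\qquad∎$$

### B.4 Proof of Theorem 8

Both "if" statements follow from Theorem 6. It suffices to prove the converses for lotteries.

**Finite price.** Let $K$ be valid for lotteries. We may assume $d(1)>0$. By Lemma 11, $\beta_*>0$ and
$$g(t)\le Kg(z)\qquad\text{for all }z\le t. \tag{3}$$
In particular $\sup g\le K$, so it remains to show $\inf g>0$. Suppose not. Then (3) implies $g(t)\to0$.

We first show that, for every integer $k\ge1$, there are arbitrarily large $y$ with $g(y+k)\ge g(y)/2$. Otherwise $g(y+k)<g(y)/2$ for all large $y$. This would give $\limsup g(t)^{1/t}\le2^{-1/k}<1$, contrary to the definition of $\beta_*$.

For any $n$, we can therefore choose positive integers $x_1<y_1<\dots<x_n<y_n$, one after another, with two properties:

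- $g$ falls by a factor of at least four from each term to the next;
- $g(x_i+y_i)\ge g(y_i)/2$ for every $i$.

Put
$$M_{ij}:=2^{i-j}\,\frac{g(x_i+y_j)}{g(y_j)}.$$
This matrix has the form required by Lemma 13, and $M_{ii}\ge1/2$. For $i\le j$, (3) gives $M_{ij}\le K2^{i-j}$. For $i>j$, it gives
$$M_{ij}\le K2^{i-j}\,\frac{g(x_i)}{g(y_j)}\le K2^{i-j}4^{-(i-j)}=K2^{-(i-j)}.$$
Every column sum is at most $3K$. Lemma 13 yields $n/2\le3K^2$ for every $n$, a contradiction.

**Price one.** If $d$ is not an exponential, then $d(t+1)\ne d(t)d(1)$ for some $t\ge1$. Take $(x_1,x_2)=(0,t)$. Order $\{y_1,y_2\}=\{0,1\}$ so that the matrix $(d(x_i+y_j))$ has positive determinant, and scale its columns to make both diagonal entries one. The product of the off-diagonal entries is then less than one.

Multiplying the first row by a suitable positive number, and dividing the first column by it, makes each off-diagonal entry less than one. The trace is two and both column sums are less than two. Lemma 13 gives $\Gamma_{\rm lot}(d)>1$. ∎

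### B.5 Proof of Lemma 9

The recursive design, the one-bit policy, and the use of a quadratic term in the induction follow Kiefer et al. (2019). In their trees, a memoryless policy fails with probability at least a small constant times its probability of success. Steps 1 and 2 prove an inequality of this kind for a variant of their construction. Step 3 amplifies it to the gap we need.

**Step 1: marking requires many decisions.** We define modules $G_k$ in which failure is impossible. The module $G_0$ has one nonterminal state, called a *leaf*. Its two actions both lead to the exit, and one of them is marked.

To build $G_{k+1}$, put $n=k+1$ and create $n$ states called *positions*, each with a private copy of $G_k$. The entrance leads to a uniformly random position. At position $j$ there are two actions:

- *Leave* goes to the exit of $G_{k+1}$.
- *Descend* enters copy $j$. The exit of that copy is position $j+1$ if $j<n$, and is the exit of $G_{k+1}$ if $j=n$.

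Leaves and positions, at all depths, are *decision states*. Let $Z$ be the number of decision states visited, and let $p$ be the probability of taking at least one marked action.

Our one-bit policy descends until it reaches a leaf, marks it, and from then on always leaves. In $G_k$ it marks exactly once. It visits at most two positions at each depth, so $Z\le2k+1$.

Put $\psi(p)=p+p^2/2$ and $a_k=(k+1)^2/64$. We claim that every deterministic memoryless policy on $G_k$ satisfies
$$\mathbb EZ\ge a_k\,\psi(p). \tag{4}$$
We will use that, for $p,q\in[0,1]$,
$$\psi(p+q-pq)\le p+q-pq+\tfrac12(p+q)^2=\psi(p)+\psi(q). \tag{5}$$

For $k=0$, (4) holds because $Z=1$. Assume it for $k$, and fix a deterministic memoryless policy on $G_{k+1}$. Suppose it leaves at $r$ of the $n$ top-level positions. For a run starting at position $j$, let $L_j$ be the number of top-level positions visited, and let $p_j$ be the probability of a mark. Then $p=\frac1n\sum_jp_j$.

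The list of copies traversed from position $j$ is deterministic, and the runs inside them are independent. By the induction hypothesis and (5), the expected number of decision states visited from $j$ is at least $L_j+a_k\psi(p_j)$. We average these two terms separately.

Cut $[n]$ after each leaving position, obtaining at most $r+1$ blocks. On a block of length $b$, the numbers $L_j$ are $b,b-1,\dots,1$, and sum to at least $b^2/2$. By Cauchy–Schwarz,
$$\frac1n\sum_jL_j\ge\frac{n}{2(r+1)}.$$
At each leaving position $p_j=0$, so
$$\frac1n\sum_j\psi(p_j)=\psi(p)+\frac1{2n}\sum_j(p_j-p)^2\ge\psi(p)+\frac{rp^2}{2n}.$$
It follows that
$$\mathbb EZ-a_k\psi(p)\ \ge\ \frac n{2(r+1)}+\frac{a_krp^2}{2n}\ \ge\ p\sqrt{a_k/2}=\frac{np}{8\sqrt2}.$$
For $r\ge1$, the second inequality follows from $r+1\le2r$ and the AM–GM inequality. For $r=0$, it follows from $n/2\ge n/(8\sqrt2)$. Finally, $p\ge\frac23\psi(p)$, and
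$$\frac{n}{12\sqrt2}\ge\frac{3n}{64}\ge\frac{2n+1}{64}=a_{k+1}-a_k.$$
This proves (4).

No state is visited twice, so a randomized memoryless policy can draw all its actions in advance. Averaging (4), and using $\psi(p)\ge p$, shows that every memoryless policy satisfies $\mathbb EZ\ge a_kp$.

**Step 2: decisions carry a small risk.** For a memoryless policy in any module, let $u$, $m$ and $f$ be the probabilities of exiting without a mark, exiting after at least one mark, and failing. They sum to one.

Let $z_k$ be the total number of decision states of $G_k$, and take $0<\delta\le1/(2z_k)$. Obtain $G_k^\delta$ by placing a chance state, called a *coin*, in front of each decision state. A coin leads to failure with probability $\delta$, and otherwise lets the run continue.

With $Z$ and $p$ computed in $G_k$ under the same policy, we have $m\le p$ and
$$f=\mathbb E\big[1-(1-\delta)^Z\big]\ge\delta(1-\delta)^{z_k}\,\mathbb EZ\ge\tfrac12\delta a_k\,m.$$
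Since $m+f=1-u$, every memoryless policy on $G_k^\delta$ satisfies
$$m\le\rho\,(1-u),\qquad\text{where }\rho:=(1+\delta a_k/2)^{-1}. \tag{6}$$

**Step 3: nesting.** Let $H_1=G_k^\delta$. Obtain $H_{i+1}$ from $G_k^\delta$ by replacing each leaf with a private copy of $H_i$. The coin in front of the leaf is kept, and all fail states are identified. We claim that every memoryless policy on $H_i$ satisfies
$$m\le\rho^i(1-u). \tag{7}$$
For $i=1$ this is (6).

Fix a memoryless policy $\sigma$ on $H_{i+1}$. Let $u_x$ and $m_x$ be its probabilities within the copy replacing leaf $x$. Define a memoryless policy $\sigma'$ on $G_k^\delta$ that agrees with $\sigma$ at positions, and marks leaf $x$ with probability $1-u_x$.

The three outcomes of $\sigma$ have the same probabilities as in the following experiment. Run $\sigma'$, and after each mark at a leaf $x$, continue with probability $m_x/(1-u_x)$ and fail otherwise. A leaf with $u_x=1$ is never marked. At every other leaf, this continuation probability is at most $\rho^i$ by induction. Hence $u(\sigma)=u(\sigma')$, and (6) gives
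$$m(\sigma)\le\rho^i\,m(\sigma')\le\rho^{i+1}\big(1-u(\sigma)\big).$$
This proves (7).

In $H_i$, the one-bit policy meets at most $i(2k+1)$ coins. If none of them causes failure, it exits after exactly one mark.

Choose $k$ so large that $\exp(-\varepsilon a_k/(4k+2))<\varepsilon$. This is possible because $a_k$ grows quadratically. Set $\delta=\varepsilon/(i(2k+1))$. By a union bound, the one-bit policy succeeds with probability at least $1-\varepsilon$. As $i\to\infty$, the condition $\delta\le1/(2z_k)$ eventually holds, and
$$\rho^i=\Big(1+\frac{\varepsilon a_k}{i(4k+2)}\Big)^{-i}\longrightarrow\exp\Big(-\frac{\varepsilon a_k}{4k+2}\Big)<\varepsilon.$$
By (7), $H_i$ has both required properties for all large $i$. ∎
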